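# Smooth and Sparse Compositional Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse compositional metric learning represents a metric in dimension $D$ as a nonnegative combination of $K$ fixed rank-one matrices. In its local form, the weights should be sparse at every point and should vary smoothly from point to point. We show that these requirements are compatible for every basis set. Up to a factor $e^{\varepsilon}$, any continuous metric tensor composed from the basis on an $m$-dimensional domain has $C^\infty$ weights with $O(D/\varepsilon^2+m)$ nonzero entries at each point. This is a parametric form of the Batson–Spielman–Srivastava theorem. A single convex program even gives a Lipschitz map from all such metrics to weights with $O(D\log^2K/\varepsilon^2)$ nonzero entries. Lower bounds show that the first result is optimal and that the second is within one logarithmic factor of optimal. The program rests on a general fact: slightly randomized penalty weights make the exact minimizers of $\ell_1$-regularized problems sparse, for all Lipschitz losses at once and however correlated the features are. We determine this sparsity up to a constant factor.

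## 1 Introduction

A single Mahalanobis distance is often too rigid to describe heterogeneous data. This has motivated methods that let the metric change across the feature space (Weinberger and Saul, 2009; Wang et al., 2012; Hauberg et al., 2012). Since each metric has about $D^2$ parameters, such methods need a compact representation. Shi, Bellet and Sha (2014) proposed one, called SCML. They extract a basis of rank-one metrics from the data and learn sparse nonnegative weights on it. Their most ambitious goal is a smooth function that assigns a sparse weight vector to any point of the space.

Two questions underlie this approach. The first is whether the learned weights are sparse at all. The generalization bound of Shi et al. depends on the number $K^*$ of selected elements, which is small in their experiments but is not bounded in their analysis. In fact, the $\ell_1$ norm of the weights equals the trace of the metric, so it cannot distinguish a sparse representation from a dense one.

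The second question is whether sparsity can coexist with smoothness. One metric can be approximated with $O(D/\varepsilon^2)$ elements (Batson et al., 2012), but the selected elements jump as the metric changes. Gluing these solutions over an $m$-dimensional domain multiplies the count by $m+1$. For a tensor on $\mathbb R^D$, this brings us back to $D^2$.

In this paper, we answer both questions. Our main result is that the cost of smoothness is additive: $\Theta(D/\varepsilon^2+m)$ active elements are necessary and sufficient in the worst case. A smooth tensor on a compact part of $\mathbb R^D$ therefore needs, at each point, only a constant factor more elements than a single metric. We also show that the cost stops growing with $m$. One Lipschitz rule, fixed in advance, sparsifies every metric that the basis can express.

That rule comes from our answer to the first question. The usual penalty may select the entire basis. Once its coefficients are perturbed by small exponential random variables, the number of selected elements grows only as $\log^2K$, simultaneously for all training sets. No choice of coefficients does better. The argument also applies to the Lasso and to multi-task learning.

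Section 2 introduces the formulations, and Section 3 states the guarantees and lower bounds. Section 4 discusses earlier work and Section 5 concludes. The proofs are in the appendices.

## 2 Proposed Approach

We first describe a random perturbation of the basis, then apply it in the three settings of Shi et al. (2014).

### 2.1 Main Idea

Let $B=\{b_1,\dots,b_K\}$ be unit vectors in $\mathbb R^D$, with $K\ge3$. A vector $w\in\mathbb R_+^K$ defines the metric
$$M(w)=\sum_{i=1}^K w_i\,b_ib_i^{\top},\qquad d_w(x,x')=(x-x')^\top M(w)(x-x').$$
We write $\|w\|_0$ for the number of nonzero entries of $w$, and $M\approx_\varepsilon M'$ when $e^{-\varepsilon}M\preceq M'\preceq e^{\varepsilon}M$.

Fix $L\ge1$ and $\eta\in(0,1]$. Unless stated otherwise, $L=\log K$. Once $B$ has been chosen, possibly from the data, we draw independent standard exponential variables $E_i$ and set
$$\xi_i=\min(E_i/L,\,1),\qquad \theta_i=1+\eta(1-\xi_i)\in[1,1+\eta].\tag{1}$$
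These numbers are drawn once and then kept fixed.

A convex program selects an element only if the corresponding dual constraint is tight. The exponential law makes it unlikely that many constraints are tight while none is violated. We will show that this holds for all relevant dual vectors simultaneously.

#### 2.1.1 Global Metric Learning

Let $\ell(M(w))$ be the average of $[1+d_w(x,x')-d_w(x,x'')]_+$ over a set of training triplets $(x,x',x'')$. We consider
$$\min_{w\ge0}\ \ell(M(w))+\beta\sum_i\theta_iw_i.\tag{2}$$
Taking all $\theta_i=1$ gives SCML-Global. A solution of (2) minimizes the SCML-Global objective up to a factor $1+\eta$.

#### 2.1.2 Multi-Task Metric Learning

For $T$ tasks with triplet losses $\ell_1,\dots,\ell_T$, we perturb the group penalty in the same way:
$$\min_{w_1,\dots,w_T\ge0}\ \frac1T\sum_t\ell_t(M(w_t))+\beta\sum_i\theta_i\Big(\frac1T\sum_tw_{ti}^2\Big)^{1/2}.\tag{3}$$
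With this normalization, identical tasks give back (2).

#### 2.1.3 Local Metric Learning

Here we assume that $B$ spans $\mathbb R^D$. Let $\mathcal C$ be the set of positive definite matrices of the form $M(w)$ with $w\ge0$. A *metric tensor* is a map $\mathcal T$ with values in $\mathcal C$. The tensors $\sum_i(a_i^\top z_x+c_i)^2b_ib_i^\top$ learned by SCML-Local are examples, wherever they are nonsingular.

A tensor can come arbitrarily close to each $b_ib_i^\top$ in turn, so in general no small subset of $B$ serves the whole domain. We let the active subset move with the point.

Given $\varepsilon\in(0,1]$, set $\eta=\varepsilon/3$ and $\mu=1/(6L)$. For $M\in\mathcal C$, let $\tau_i(M)=b_i^\top M^{-1}b_i$ and
$$M^\pm(w)=\sum_i(1\pm\eta\xi_i)w_ib_ib_i^\top,\qquad S_+=M^+(w)-(1-\eta)M,\qquad S_-=(1+\eta)M-M^-(w).$$
The *sparse code* of $M$ is
$$\sigma(M)=\operatorname*{argmin}_{w\ge0,\ S_\pm\succ0}\ -\log\det S_+-\log\det S_-+\frac\mu2\sum_i\tau_i(M)^2w_i^2.\tag{4}$$
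An element with large $\xi_i$ counts slightly more towards the lower constraint and slightly less towards the upper one. This small advantage is what produces sparsity. The weights assigned to a point $x$ are $\sigma(\mathcal T(x))$.

### 2.2 Optimization

All three problems are convex. Problems (2) and (3) can be solved by the proximal methods used for SCML, with one threshold per basis element. Problem (4) is a determinant maximization problem with a quadratic term, and it is solved separately at each query point. Our guarantees concern exact minimizers.

## 3 Theoretical Analysis

Throughout, $C$ and $c$ denote positive absolute constants, which we have not tried to optimize. Probabilities refer to the draw in (1), and $\delta\in(0,1)$.

### 3.1 Global and Multi-Task Metrics

We state the first result for arbitrary features. Problem (2) is the case $a_i=b_ib_i^\top$, with the Frobenius norm.

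**Theorem 1.** *Let $a_1,\dots,a_K$ be vectors of norm at most 1 in a Euclidean space. With probability at least $1-\delta$, the following holds for all $\beta,G>0$ and all convex $G$-Lipschitz functions $\ell$. Every minimizer $w^*$ of $\ell(\sum_iw_ia_i)+\beta\sum_i\theta_i|w_i|$ over $\mathbb R_+^K$ satisfies*
$$\|w^*\|_0\le C\Big(\frac{G^2L^2}{\beta^2\eta^2}+Ke^{-L}+\log\frac2\delta\Big).$$
*The same statement holds for minimizers over $\mathbb R^K$.*

If all instances have norm at most $R$, the triplet loss is $8R^2$-Lipschitz. Put
$$\rho=\frac{R^2}{8\beta\eta}.$$
When $K\ge4\rho^2$, the choice $L=\log(K/\rho^2)$ gives
$$K^*\le C\big(\rho^2\log^2(K/\rho^2)+\log(2/\delta)\big)$$
for all training sets simultaneously. Neither the dimension nor the sample size appears. The next result shows that the perturbation is needed, and that the bound cannot be improved by tailoring the coefficients to the basis.

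**Theorem 2.** *Suppose that $R^2\ge14\beta$ and $1+\log_2K\le\rho^2\le K/4$. There is a basis set of size $K$ with the following property. For every $\theta\in[1,1+\eta]^K$, there are triplets of instances of norm at most $R$ for which (2) has a unique solution, and this solution has at least $c\rho^2\log^2(K/\rho^2)$ nonzero entries. If all $\theta_i=1$, the triplets can be chosen so that all $K$ entries are nonzero.*

The proof of Theorem 1 also gives a result for least squares. Consider the Lasso with penalty $\beta\sum_i\theta_i|w_i|$ and an $n\times K$ design $X$ whose columns have norm at most $\sqrt n$. For any fixed response and any fixed $w^\circ$, with probability at least $1-\delta$,
$$\|\hat w\|_0\le C\Big(\frac{\log^2K}{\eta^2}\cdot\frac{\|X(\hat w-w^\circ)\|^2}{n\beta^2}+\log\frac2\delta\Big).\tag{5}$$
In the classical form of this inequality (Bickel et al., 2009), the factor $\log^2K/\eta^2$ is replaced by the largest eigenvalue of $X^\top X/n$, which can equal $K$.

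In the multi-task setting, the size of the shared subset does not grow with the number of tasks.

**Theorem 3.** *Fix $R$ and $\beta$. With probability at least $1-\delta$, for all $T$ and all tasks with instances of norm at most $R$, every solution of (3) uses at most $C(\rho^4\log^4K+\log(2/\delta))$ basis elements in total.*

### 3.2 Local Metrics

We now come to our main results. They hold for every spanning basis set and every $\varepsilon\in(0,1]$, with no dependence on condition numbers.

**Theorem 4.** *Let $\mathcal X\subset\mathbb R^m$ be compact and let $\mathcal T:\mathcal X\to\mathcal C$ be continuous. There are $C^\infty$ functions $c_1,\dots,c_K$ on $\mathbb R^m$ such that, for every $x\in\mathcal X$,*
$$\sum_ic_i(x)^2\,b_ib_i^\top\approx_\varepsilon\mathcal T(x)\qquad\text{and}\qquad\#\{i:c_i(x)\ne0\}\le C\Big(\frac D{\varepsilon^2}+m\Big).$$

The approximation changes the length of every curve, and hence every geodesic distance, by a factor of at most $e^{\varepsilon/2}$. The construction depends on $\mathcal T$ and gives no useful bound on derivatives. The sparse code (4) removes both limitations, together with the dependence on $m$.

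**Theorem 5.** *The minimizer in (4) exists and is unique, and it has the following properties.*

1. *For all $M\in\mathcal C$, we have $M(\sigma(M))\approx_\varepsilon M$.*
2. *With probability at least $1-\delta$, for all $M\in\mathcal C$ simultaneously,*
$$\|\sigma(M)\|_0\le C\Big(\frac{D\log^2K}{\varepsilon^2}+\log\frac2\delta\Big).$$
3. *The normalized weights $p_i(M)=\tau_i(M)\sigma_i(M)$ are Lipschitz: if $M\approx_tM'$, then*
$$\|p(M)-p(M')\|_2\le C\,\frac{D\sqrt{\log K}}{\varepsilon}\;t.$$

Fixing one successful draw gives a deterministic rule that works for every tensor on every domain. For example, the edges of the complete graph on $n$ vertices give a continuous map from connected weighted graphs to spectral approximations with $O(n\log^2n/\varepsilon^2)$ edges. These need not be subgraphs, since $\sigma$ may use any element of $B$.

**Theorem 6.** *Let $D\ge2$, $m\ge1$, $\varepsilon\le1/32$ and $K\ge CD\varepsilon^{-8}$. There are a basis set of size at most $K$, a compact set $\mathcal X\subset\mathbb R^m$ and a continuous tensor $\mathcal T:\mathcal X\to\mathcal C$ with the following property. Every continuous $w:\mathcal X\to\mathbb R_+^{|B|}$ with $M(w(x))\approx_\varepsilon\mathcal T(x)$ on $\mathcal X$ satisfies*
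$$\max_x\|w(x)\|_0\ge c\,\min\Big\{\frac D{\varepsilon^2}+m,\ \ \frac{D\log(K/D)}{\varepsilon^2},\ \ D^2\Big\}.$$

Thus Theorem 4 is optimal whenever the first term is the smallest. For large $m$, Theorem 6 shows that a continuous rule defined on all of $\mathcal C$ must in general lose a logarithmic factor over the bound for one metric. Theorem 5 loses two such factors, and we have not closed this gap.

## 4 Related Work

**Sparsity of $\ell_1$ minimizers.** Random sampling and greedy selection produce sparse *approximate* minimizers without any assumption on correlations (Shalev-Shwartz et al., 2010). They say nothing about the minimizer itself. Known bounds on its support involve eigenvalues of the design or of its submatrices (Bickel et al., 2009; Belloni and Chernozhukov, 2013). Random penalty weights were proposed by Meinshausen and Bühlmann (2010), who analyze variable selection under sparse eigenvalue conditions.

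**Spectral sparsification.** A single metric can be sparsified with $O(D\log D/\varepsilon^2)$ terms by sampling (Spielman and Srivastava, 2011), and with $O(D/\varepsilon^2)$ terms by the method of Batson et al. (2012). Other constructions use a sequence of semidefinite programs (Lee and Sun, 2017) or partial colorings (Reis and Rothvoss, 2020). Our proof of Theorem 4 builds on the deterministic walk of Pesenti and Vladu (2023) and Lau et al. (2024), with the potential of Allen-Zhu et al. (2015). The curvature estimate in Step 1 of Lemma 3 is essentially that of Lau et al. Friedland (2026) also combines a spectral potential with a concave penalty. These works treat one input at a time. To our knowledge, none gives weights that are continuous in the input.

**Continuous decompositions.** Writing a metric tensor as a sum of squares of smooth functions times fixed rank-one forms goes back to Nash (1954). Such exact decompositions use on the order of $D^2$ terms or more. The use of the Borsuk–Ulam theorem to bound continuous approximation schemes follows DeVore et al. (1989).

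**Exponential perturbations.** For one fixed list of scores, exponential shifts leave few near-maximizers (Miller et al., 2015, Lemma 2.2). Filtser (2020) combines this fact with nets to build sparse partitions. Our Lemma 1 makes the phenomenon uniform over high-dimensional classes, using the change of measure from PAC-Bayesian analysis (McAllester, 1999). The Gaussian posterior in Theorem 1 is that of Langford and Shawe-Taylor (2002).

## 5 Conclusion

Compositional metrics can be smooth and sparse at the same time. Smoothness costs an additive term equal to the dimension of the domain, and never more than a factor $\log^2K$. The device behind the second bound also gives a tight guarantee on the sparsity of $\ell_1$-regularized solutions. It remains open whether the best continuous rule for all metrics loses $\log K$ or $\log^2K$.

## Appendix A. Detailed Analysis

### A.1 Preliminaries

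We use the following standard facts.

- **Change of measure.** For probability measures $Q,\Pi$ and bounded measurable $\Psi$, we have $\mathbb E_Q\Psi\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^\Psi$. The divergence is convex in $Q$. It does not increase when the same map is applied to both measures.
- **Chi-square tails.** For $0<t<1$, we have $\Pr(|\chi_r^2/r-1|>t)\le2e^{-rt^2/8}$.
- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $k\ge n$ polynomials of degree at most $q$ in $n$ variables takes at most $(8eqk/n)^n$ sign patterns in $\{-,0,+\}^k$.
- **Nets** (Blumer et al., 1989). Given a probability measure, a class of sets of VC dimension $V$ and $p\le1/2$, some $C(V/p)\log(1/p)$ points meet every set of the class that has measure at least $p$.

### A.2 Counting Tight Constraints

Call $f\in\mathbb R^K$ *admissible* if $f_i+\xi_i\le1/L$ for all $i$, and set
$$n(f)=\#\{i:f_i+\xi_i\ge0\}.$$
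A distribution $Q$ on $\mathbb R^K$ is a *blur* of $f$ if $F\sim Q$ satisfies
$$\Pr(|F_i-f_i|>u/L)\le e^{-10u}\qquad\text{for all }i\text{ and all }u\ge1.$$
A tail bound of $4e^{-12u^2}$ is sufficient for this. The coordinates of $F$ need not be independent.

**Lemma 1.** *Let $\Pi$ be a distribution on $\mathbb R^K$ that does not depend on $\xi$. With probability at least $1-\delta$, every admissible $f$ and every blur $Q$ of $f$ satisfy*
$$n(f)\le C\big(\mathrm{KL}(Q\|\Pi)+Ke^{-L}+\log(2/\delta)\big).$$

*Proof.* Let $\psi(t)=e^{2t}/25$ for $t\le1$ and $\psi(t)=-1$ for $t>1$. For every real $a$,
$$\mathbb E\,e^{\psi(a+E_i)}-1=e^a\int_a^\infty(e^{\psi(t)}-1)e^{-t}\,dt\le0.$$
This is clear for $a\ge1$. For $a<1$, use $e^\psi-1\le2\psi$ on $(-\infty,1]$. The integral is then at most $2e/25-(1-e^{-1})e^{-1}<0$.

Put $\Psi(F)=\sum_i\psi(LF_i+E_i-1)$ and $V=\#\{i:E_i>L\}$. By independence, $\mathbb E\,\mathbb E_\Pi e^\Psi\le1$ and $\mathbb Ee^V\le\exp(2Ke^{-L})$. By Markov's inequality, with probability at least $1-\delta$,
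$$\mathbb E_\Pi e^\Psi\le2/\delta\qquad\text{and}\qquad V\le2Ke^{-L}+\log(2/\delta).$$

Fix such a draw, an admissible $f$ and a blur $Q$. Consider an index with $E_i\le L$, and let $t=Lf_i+E_i-1$ and $W=L(F_i-f_i)$. Admissibility gives $t\le0$. If $|W|\le1$, then $\psi(t+W)\ge e^{2t-2}/25$. The value $\psi(t+W)$ is negative only if $W>1-t$, which has probability at most $e^{-10(1-t)}\le e^{-10}e^{2t}$. Hence
$$\mathbb E_Q\,\psi(t+W)\ge e^{2t}\Big(\frac{(1-e^{-10})e^{-2}}{25}-e^{-10}\Big)\ge\frac{e^{2t}}{200}.$$
This is always positive. It is at least $1/1500$ when $f_i+\xi_i\ge0$, since then $t\ge-1$. Each of the other $V$ indices contributes at least $-1$. Therefore
$$\frac{n(f)-V}{1500}-V\le\mathbb E_Q\Psi\le\mathrm{KL}(Q\|\Pi)+\log\frac2\delta.\qquad\square$$

### A.3 Sparsity Bounds

#### A.3.1 Proof of Theorem 1

By optimality, there is a subgradient $g$ of $\ell$ such that $y=-g/\beta$ satisfies $\langle a_i,y\rangle\le\theta_i$ for all $i$, with equality when $w_i^*\ne0$. Define
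$$f_i(y)=(\langle a_i,y\rangle-1-\eta)/\eta.$$
Then $f_i(y)+\xi_i=(\langle a_i,y\rangle-\theta_i)/\eta$. So $f(y)$ is admissible and $\|w^*\|_0\le n(f(y))$. For minimizers over $\mathbb R^K$, replace $\langle a_i,y\rangle$ by its absolute value throughout.

Let $Z$ be a standard Gaussian vector and $s=\eta/(5L)$. We have $|f_i(y+sZ)-f_i(y)|\le|\langle a_i,Z\rangle|/(5L)$, which exceeds $u/L$ with probability at most $2e^{-25u^2/2}$. So the law $Q$ of $f(y+sZ)$ is a blur of $f(y)$.

Fix any $y_0$ independently of $\xi$, and let $\Pi$ be the law of $f(y_0+sZ)$. Then $\mathrm{KL}(Q\|\Pi)\le\|y-y_0\|^2/(2s^2)$, and Lemma 1 gives
$$\|w^*\|_0\le C\big(L^2\|y-y_0\|^2/\eta^2+Ke^{-L}+\log(2/\delta)\big).$$
The theorem follows with $y_0=0$, since $\|y\|\le G/\beta$.

For (5), the loss is $\|v-Xw\|^2/(2n)$, where $v$ is the response. Take the $a_i$ to be the columns of $X/\sqrt n$. Then $y=(v-X\hat w)/(\beta\sqrt n)$, and we choose $y_0=(v-Xw^\circ)/(\beta\sqrt n)$. $\square$

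#### A.3.2 Proof of Theorem 3

Let $a_i=b_ib_i^\top$. For a finite list of matrices $y_t$, let $h_i$ be the root mean square over $t$ of $[\langle a_i,y_t\rangle]_+$, and let $f_i=(h_i-1-\eta)/\eta$.

The optimality conditions of (3) give $y_1,\dots,y_T$ of Frobenius norm at most $\Gamma=8R^2/\beta$ such that $h_i\le\theta_i$, with equality whenever some task uses element $i$. So $f$ is admissible, and $n(f)$ bounds the number of elements used.

Let $r=\lceil48\Gamma^2L^2/\eta^2\rceil$ and $s=\eta/(14L)$. Sample $r$ of the $y_t$ uniformly with replacement, and add independent $\mathcal N(0,s^2I)$ noise to each. Let $Q$ be the law of the vector $f$ computed from this new list. We bound the two resulting changes in $h_i$, with $v=\eta u/(2L)$.

Sampling changes $h_i$ by more than $v$ with probability at most $2e^{-rv^2/\Gamma^2}$. This follows from the relative entropy form of Hoeffding's inequality for variables in $[0,\Gamma^2]$, together with $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

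The noise changes $h_i$ by at most $s(\chi_r^2/r)^{1/2}$. Jensen's inequality gives $\mathbb Ee^{\chi^2_r/(4r)}\le\sqrt2$, so this exceeds $v$ with probability at most $\sqrt2e^{-v^2/(4s^2)}$.

The two probabilities sum to at most $4e^{-12u^2}$, so $Q$ is a blur. Let $\Pi$ be the law obtained from a list of $r$ pure noise matrices. By convexity, $\mathrm{KL}(Q\|\Pi)\le r\Gamma^2/(2s^2)\le C(1+\rho^4L^4)$. Lemma 1 completes the proof. $\square$

#### A.3.3 Proof of Theorem 5

The dual constraints of (4) involve ratios of quadratic forms. We first construct a distribution $\Pi$ for these ratios, with no restriction on the forms.

**Lemma 2.** *There is a distribution $\Pi$, depending only on $B$ and $\eta$, with the following property. For all positive definite $Y_+,Y_-$, the vector*
$$f_i=\frac1\eta\cdot\frac{b_i^\top(Y_+-Y_-)b_i}{b_i^\top(Y_++Y_-)b_i}\tag{6}$$
*has a blur $Q$ with $\mathrm{KL}(Q\|\Pi)\le CDL^2/\eta^2$.*

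*Proof.* **Step 1: a change of coordinates.** This step is the volumetric spanner argument of Bhaskara et al. (2023). Let $Y=Y_++Y_-$, $u_i=b_i/(b_i^\top Yb_i)^{1/2}$ and $n=2D$. Choose indices $i_1,\dots,i_n$, with repetition allowed, to maximize the determinant of $\Sigma=\sum_ju_{i_j}u_{i_j}^\top$. Since $B$ spans, $\Sigma\succ0$.

Put $\kappa_i=u_i^\top\Sigma^{-1}u_i$. Replacing $i_j$ by $i$ multiplies the determinant by
$$(1-\kappa_{i_j})(1+\kappa_i)+(u_{i_j}^\top\Sigma^{-1}u_i)^2\le1.$$
Summing over $j$ and using $\sum_j\kappa_{i_j}=D$ gives $\kappa_i\le1$ for every $i$.

Let $U$ be the $n\times D$ matrix with rows $u_{i_j}^\top$, so that $\Sigma=U^\top U$. Define
$$v_i=\frac{U\Sigma^{-1}b_i}{(b_i^\top\Sigma^{-1}b_i)^{1/2}},\qquad \tilde Y_\pm=UY_\pm U^\top,\qquad q_i^\pm=v_i^\top\tilde Y_\pm v_i=\frac{b_i^\top Y_\pm b_i}{b_i^\top\Sigma^{-1}b_i}.$$
The $v_i$ are unit vectors in $\mathbb R^n$, and
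$$\operatorname{tr}(\tilde Y_++\tilde Y_-)=n,\qquad q_i:=q_i^++q_i^-=1/\kappa_i\ge1,\qquad \eta f_i=(q_i^+-q_i^-)/q_i.$$

**Step 2: rounding.** Let $\alpha=\eta/(64Ln)$. Round each coordinate of $v_i$ towards zero to a multiple of $\alpha/\sqrt n$. The result $\bar v_i$ satisfies $\|\bar v_i\|\le1$ and $\|\bar v_i-v_i\|\le\alpha$. Let $\mathcal F$ be the set of all systems $(\bar v_1,\dots,\bar v_K)$ that arise as $Y$ varies.

To count them, fix $i_1,\dots,i_n$ and treat the scale factors in $u_{i_j}=\lambda_jb_{i_j}$ as $n$ variables. The $j$-th coordinate of $v_i$ is $P_{ij}/\sqrt{R_i}$, where
$$P_{ij}=\lambda_j\,b_{i_j}^\top\operatorname{adj}(\Sigma)\,b_i,\qquad R_i=\det(\Sigma)\;b_i^\top\operatorname{adj}(\Sigma)\,b_i.$$
Its rounded value is determined by the signs of $P_{ij}$ and of $P_{ij}^2-a^2R_i$, for grid values $a\in(0,1]$. These are at most $k=Kn(1+\sqrt n/\alpha)$ polynomials of degree at most $2n$. The sign pattern bound gives $|\mathcal F|\le K^n(16ek)^n$. Since $n\le2K$ and $L=\log K$,
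$$\log|\mathcal F|\le CD\log(K/\eta)\le CDL^2/\eta^2.$$

**Step 3: Gaussian sampling.** Let $r=\lceil25000L^2/\eta^2\rceil$. Given a system in $\mathcal F$ and vectors $z_1^\pm,\dots,z_r^\pm\in\mathbb R^n$, set
$$\hat q_i^\pm=\frac1r\sum_{l=1}^r\langle\bar v_i,z_l^\pm\rangle^2-\|\bar v_i\|^2.$$
Let $\eta F_i$ be $(\hat q_i^+-\hat q_i^-)/(\hat q_i^++\hat q_i^-)$ clipped to $[-1,1]$, or $0$ if the denominator vanishes.

Let $\Pi$ be the law of $F$ when the system is uniform on $\mathcal F$ and the $z_l^\pm$ are independent standard Gaussians. Let $Q$ be its law when the system is the one obtained from $Y$ and the $z_l^\pm\sim\mathcal N(0,I+\tilde Y_\pm)$ are independent. Then
$$\mathrm{KL}(Q\|\Pi)\le\log|\mathcal F|+\frac r2\operatorname{tr}(\tilde Y_++\tilde Y_-)\le CDL^2/\eta^2.$$

It remains to check that $Q$ is a blur. Fix $u\ge1$ and put $t=\eta u/(16L)$, so that $\alpha n\le t/4$. If $t>1/8$, then $|F_i-f_i|\le2/\eta<u/L$ always holds. Assume $t\le1/8$. With $\bar q_i^\pm=\bar v_i^\top\tilde Y_\pm\bar v_i$, we have
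$$\hat q_i^\pm=\bar q_i^\pm+(\|\bar v_i\|^2+\bar q_i^\pm)(\chi_\pm/r-1),$$
where each $\chi_\pm$ has the law $\chi_r^2$. Outside an event of probability at most $4e^{-rt^2/8}\le4e^{-12u^2}$, both $|\chi_\pm/r-1|$ are at most $t$. In that case
$$|\hat q_i^+-q_i^+|+|\hat q_i^--q_i^-|\le2\alpha n+t(2+q_i+2\alpha n)\le4tq_i\le q_i/2.$$
The ratio then changes by at most $2\cdot4tq_i/(q_i/2)=16t$, and clipping does not increase the error. Thus $|F_i-f_i|\le u/L$. $\square$

We now prove the three parts of Theorem 5. Let $J_M$ denote the objective in (4).

**Existence and accuracy.** Take $w^\circ\ge0$ with $M(w^\circ)=M$. It is feasible, with slack matrices $S_\pm^\circ\succeq\eta M$. Every feasible $w$ satisfies
$$\frac{1-\eta}{1+\eta}M\preceq M(w)\preceq\frac{1+\eta}{1-\eta}M,$$
and $(1+\eta)/(1-\eta)\le\min(2,e^{\varepsilon})$. So the feasible set is bounded. The function $J_M$ is strictly convex and tends to infinity as $S_+$ or $S_-$ becomes singular. It therefore has a unique minimizer $w$, and part 1 holds. With $\tau_i=\tau_i(M)$ and $p_i=\tau_iw_i$, the inequality $M(w)\preceq2M$ gives $p_i\le2$ and $\sum_ip_i\le2D$.

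**Sparsity.** Let $Y_\pm=S_\pm^{-1}$ and $Y=Y_++Y_-$. We have
$$S_++S_-=2\eta M+2\eta\sum_i\xi_iw_ib_ib_i^\top\preceq6\eta M,$$
so $Y\succeq M^{-1}/(3\eta)$. The optimality conditions read
$$\partial_iJ_M(w)=-(1+\eta\xi_i)\,b_i^\top Y_+b_i+(1-\eta\xi_i)\,b_i^\top Y_-b_i+\mu\tau_ip_i\ge0,$$
with equality when $w_i>0$. With $f$ as in (6), this means
$$f_i+\xi_i\le\frac{\mu\tau_ip_i}{\eta\,b_i^\top Yb_i}\le6\mu=\frac1L,$$
and the first inequality is an equality on the support of $w$. So $f$ is admissible and $\|w\|_0\le n(f)$. The distribution $\Pi$ of Lemma 2 does not depend on $M$, so Lemma 1 gives part 2.

**Lipschitz continuity.** Expanding $\langle\nabla J_M(w),w^\circ-w\rangle\ge0$ and using $\sum_i\tau_iw_i^\circ=D$ gives
$$\eta\operatorname{tr}(YM)\le\operatorname{tr}(Y_+S_+^\circ)+\operatorname{tr}(Y_-S_-^\circ)\le2D+2\mu D\le3D.\tag{7}$$

Let $M'\approx_tM$. Since $\|p\|_2\le2\sqrt D$, we may assume $t\le1$. Primes denote the quantities attached to $M'$, and $\Delta$ denotes an unprimed quantity minus the primed one. Optimality at both points gives $\langle\nabla J_M(w)-\nabla J_{M'}(w'),\Delta w\rangle\le0$, that is,
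$$-\sum_\pm\langle\Delta Y_\pm,\Delta S_\pm\rangle+\mu\sum_i\Delta(\tau_i^2w_i)\,\Delta w_i\le(1-\eta)\langle\Delta Y_+,\Delta M\rangle-(1+\eta)\langle\Delta Y_-,\Delta M\rangle.\tag{8}$$

Set $a_\pm=\|Y_\pm^{1/2}\,\Delta S_\pm\,(Y'_\pm)^{1/2}\|_F$ and $k_\pm=\|Y_\pm^{1/2}\,\Delta M\,(Y'_\pm)^{1/2}\|_F$. The identity $\Delta Y_\pm=-Y_\pm\,\Delta S_\pm\,Y'_\pm$ gives
$$-\langle\Delta Y_\pm,\Delta S_\pm\rangle=a_\pm^2,\qquad|\langle\Delta Y_\pm,\Delta M\rangle|\le a_\pm k_\pm.$$

The matrix $A=M^{1/2}(M')^{-1/2}$ has its singular values in $[e^{-t/2},e^{t/2}]$. So $M^{-1/2}\,\Delta M\,(M')^{-1/2}=A-A^{-\top}$ has operator norm at most $2\sinh(t/2)\le2t$. By (7),
$$k_\pm\le2t\sqrt{\operatorname{tr}(Y_\pm M)\operatorname{tr}(Y'_\pm M')}\le6tD/\eta.$$
Finally,
$$\Delta(\tau_i^2w_i)\,\Delta w_i=(\Delta p_i)^2-p_ip_i'\,\frac{(\Delta\tau_i)^2}{\tau_i\tau_i'}\ge(\Delta p_i)^2-4t^2p_ip_i'.$$
Substituting into (8) and using $2a_\pm k_\pm-a_\pm^2\le k_\pm^2$, we obtain
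$$\mu\|\Delta p\|_2^2\le16\mu t^2D+72t^2D^2/\eta^2.$$
This proves part 3. $\square$

#### A.3.4 Proof of Theorem 4

The following lemma reduces the sparsity bound by a constant factor at all points at once.

**Lemma 3.** *Let $N\ge C(D+m)$. Let $w:\mathcal X\to\mathbb R_+^K$ be Lipschitz, with $M(w(x))\succ0$ and $\|w(x)\|_0\le N$ for all $x$. Then there is a Lipschitz map $w':\mathcal X\to\mathbb R_+^K$ such that, for all $x$,*
$$\|w'(x)\|_0\le0.85N\qquad\text{and}\qquad M(w'(x))\approx_{C\sqrt{D/N}}M(w(x)).$$

*Proof.* Let $d=2D+1$, $\zeta=\sqrt{d/N}$ and $\lambda=256\zeta/N$. We may assume $516\zeta\le1/10$ and $N/16\ge m+2$. Put
$$A_i(x)=w_i(x)\,M(w(x))^{-1/2}b_ib_i^\top M(w(x))^{-1/2}.$$
These matrices are Lipschitz in $x$ and sum to $I$. We will multiply $w_i(x)$ by roughly $1+y_i(x)$, where $y(x)\in[-1,1]^K$.

**Step 1: a potential with many directions of negative curvature.** Define the $d\times d$ block diagonal matrix
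$$W(x,y)=\operatorname{diag}\Big(\sum_iy_iA_i,\ \ -\sum_iy_iA_i,\ \ \frac1N\sum_i(1+y_i)-1\Big)$$
and the function
$$\Phi(W)=\min_{u>\lambda_{\max}(W)}\ u+\frac1N\operatorname{tr}(uI-W)^{-1}.$$
At the minimizing $u$, the matrix $Y=(uI-W)^{-1}$ satisfies $\operatorname{tr}Y^2=N$, and hence $\operatorname{tr}Y\le\zeta N$. The function $\Phi$ is convex and 1-Lipschitz in operator norm, and it is smooth by the implicit function theorem. Trying $u=\lambda_{\max}+\zeta$ shows that
$$\lambda_{\max}(W)\le\Phi(W)\le\lambda_{\max}(W)+2\zeta.$$

Let $Q\succeq0$ be the Hessian of $\Phi(W(x,y))$ in $y$, and let $\bar A_i=\operatorname{diag}(A_i,A_i,1/N)$. Holding $u$ fixed bounds $\Phi$ from above, with equality at the current point. Differentiating this bound twice in each rank-one block gives
$$Q_{ii}\le\frac2N\operatorname{tr}(Y^2\bar A_i)\operatorname{tr}(Y\bar A_i).$$
Over the support of $w(x)$, the $\bar A_i$ sum to at most $I$. By Cauchy–Schwarz, the sum of $\sqrt{Q_{ii}}$ over this support is at most $\sqrt{2\zeta N}$. So all but $N/8$ of its indices have $Q_{ii}\le\lambda/2$.

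Any set of at least $N/4$ indices of the support therefore contains at least $N/8$ such indices. At least half of the eigenvalues of the corresponding principal submatrix are at most $\lambda$. Hence the set supports a subspace of dimension at least $N/16$ on which $Q\preceq\lambda I$.

Let $\phi(t)=t^2+t^{2k}$ for an integer $k\ge1/\lambda$. Choose $0<\alpha\le\zeta$ so small that $\lambda\phi'\ge2$ on $[1-4\alpha,1]$. Our potential is
$$J(x,y)=\Phi(W(x,y))-\lambda\sum_i\phi(y_i).$$
Since $\phi''\ge2$, its Hessian in $y$ is at most $-\lambda I$ on the subspace above.

**Step 2: a walk that is Lipschitz in $x$.** Start from $y_i(x)=\min(w_i(x)/\omega,1)-1$. By compactness, we can take $\omega>0$ so small that $\|\sum_iy_iA_i\|_{\rm op}\le\zeta$ for all $x$. The last block of $W$ is nonpositive, so initially $\Phi\le3\zeta$.

Call a coordinate *live* if $|y_i|<1-\alpha$. Fix a step size $h\le\alpha/4$. Each iteration consists of the following two moves.

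*Curvature move.* Let $g$ and $H$ be the gradient and Hessian of $J$ in $y$ at $(x,y(x))$. Let $\Lambda$ be the diagonal matrix whose $i$-th entry is a fixed Lipschitz function of $y_i$ with values in $[0,1]$, equal to 1 for $|y_i|\le1-2\alpha$ and to 0 for $|y_i|\ge1-\alpha$. Define
$$P(x)=\Big(-\Lambda H\Lambda-h^{-3}\Lambda gg^\top\Lambda-\frac\lambda2I\Big)_+,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. The map $P$ is Lipschitz.

Let $\mathcal X'$ be the compact set of points at which at least $N/4$ coordinates satisfy $|y_i|\le1-2\alpha$. These coordinates belong to the support of $w(x)$, because the others start at $-1$ and are never moved. Intersecting the subspace from Step 1 with $g^\perp$ shows that $\operatorname{rank}P(x)\ge N/16-1\ge m+1$ on $\mathcal X'$.

We claim that a single vector $z$ satisfies $P(x)z\ne0$ for all $x\in\mathcal X'$. Consider the points at which a given minor of $P$ of order $m+1$ is nonzero. There, the equation $P(x)z=0$ expresses $m+1$ coordinates of $z$ as a locally Lipschitz function of $x$ and the remaining $K-m-1$ coordinates. The solutions $z$ thus lie in a locally Lipschitz image of a subset of $\mathbb R^{K-1}$, which is a null set in $\mathbb R^K$. There are finitely many minors, so the claim follows.

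Let $\nu=\min_{\mathcal X'}\|Pz\|>0$, or $\nu=1$ if $\mathcal X'$ is empty. Set
$$e(x)=\frac{P(x)z}{\max(\|P(x)z\|,\nu)},\qquad v=\Lambda e,\qquad y\leftarrow y+hv.$$
The vector $e$ has norm at most 1, with equality on $\mathcal X'$. It lies in the range of $P$, so $v^\top Hv+h^{-3}\langle g,v\rangle^2\le-\lambda\|e\|^2/2$. By Taylor's theorem, the change in $J$ is at most
$$h\langle g,v\rangle-\frac{\langle g,v\rangle^2}{2h}-\frac{\lambda h^2}4\|e\|^2+O(h^3)\ \le\ -\frac{\lambda h^2}4\|e\|^2+O(h^3).$$
The implied constant depends only on the third derivatives of $J$ in $y$ over $\mathcal X\times[-1,1]^K$. It does not depend on $h$, on $x$ or on the iteration.

*Outward move.* Let $\pi$ be an odd Lipschitz function that, on $[0,1]$, takes values in $[0,1]$, equals 1 on $[1-3\alpha,1-\alpha/2]$ and vanishes outside $(1-4\alpha,1-\alpha/4)$. Set
$$y_i\leftarrow y_i+h^2\pi(y_i).$$
We have $|\partial\Phi/\partial y_i|\le1$, while $\lambda|\phi'|\ge2$ wherever a coordinate moves. So this move lowers $J$ by at least $h^2\sum_i|\pi(y_i)|$.

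Both moves keep $y$ Lipschitz in $x$ and inside $[-1,1]^K$. A coordinate that is not live never becomes live again.

**Step 3: termination.** Suppose that $x$ has at least $N/4$ live coordinates at the start of an iteration. If $x\in\mathcal X'$, the curvature move lowers $J$ by at least $\lambda h^2/4-O(h^3)$. Otherwise some $|y_i|$ lies in $(1-2\alpha,1-\alpha)$. After the curvature move this coordinate has $|\pi(y_i)|=1$, so the outward move lowers $J$ by at least $h^2$. For small $h$, the iteration lowers $J$ by at least $\lambda h^2/8$ in both cases.

The function $J$ is bounded independently of $h$, and the number of live coordinates never increases. So after $O(h^{-2})$ iterations, every $x$ has fewer than $N/4$ live coordinates. At every $x$, the total increase of $J$ is $O(h)$, which is at most $\zeta$ for small $h$. At most $N$ coordinates have moved and $0\le\phi\le2$, so at the end
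$$\lambda_{\max}(W)\le\Phi\le3\zeta+\zeta+2\lambda N=516\zeta.$$
Hence $\|\sum_iy_iA_i\|_{\rm op}\le516\zeta$ and $\sum_i(1+y_i)\le1.1N$. In particular, at most $0.6N$ coordinates satisfy $y_i\ge1-\alpha$.

Set $w_i'=w_i\,[1+y_i-\alpha]_+$. This map is Lipschitz and has at most $0.25N+0.6N$ nonzero entries at each point. Moreover,
$$(1-517\zeta)M(w)\preceq M(w')\preceq(1+516\zeta)M(w).\qquad\square$$

To prove Theorem 4, cover $\mathcal X$ by finitely many open sets on each of which $\mathcal T$ is $\approx_{\varepsilon/3}$ to one of its values. Combine representations of these values using a Lipschitz partition of unity. This gives Lipschitz weights with $M(w(x))\approx_{\varepsilon/3}\mathcal T(x)$.

Apply Lemma 3 with $N=K,\ 0.85K,\ 0.85^2K,\dots$, for as long as $N\ge C_1(D/\varepsilon^2+m)$. The errors form a geometric series, whose sum is at most $\varepsilon/3$ for a large absolute constant $C_1$. The resulting weights $w$ have the required sparsity.

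Finally, approximate each $\sqrt{w_i}$ within $\omega$ on $\mathcal X$ by a polynomial $g_i$. Let $c_i=s(g_i)$, where $s$ is smooth, vanishes on $(-\infty,\omega]$ and satisfies $|s(t)-t|\le2\omega$ for $t\ge-\omega$. Then $c_i(x)=0$ whenever $w_i(x)=0$, and $c_i^2\to w_i$ uniformly as $\omega\to0$. By compactness, a small enough $\omega$ adds at most $\varepsilon/3$ to the error. $\square$

## Appendix B. Lower Bounds

### B.1 Proof of Theorem 2

**The basis.** Let $h=\lfloor\frac12\log_2(K/\rho^2)\rfloor\ge1$. Distribute the $K$ indices among the leaves of a complete binary tree of depth $h$, with at least $\lfloor K/2^h\rfloor$ at each leaf. Identify each node $v$ with the set of indices below it. Take orthonormal vectors $e_0$, $e_i$ for each index and $e_v$ for each node, and define the unit vectors
$$b_i=\frac{e_0}{\sqrt2}+\frac{e_i}2+\frac1{2\sqrt{h+1}}\sum_{v\ni i}e_v.$$
For $y\perp e_0$, let $Y(y)=2e_0e_0^\top+\sqrt2(e_0y^\top+ye_0^\top)$. Then $b_i^\top Y(y)b_i=1+2\langle b_i,y\rangle$.

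**A node with many similar coefficients.** Write $\theta_i=1+\eta s_i$ with $s_i\in[0,1]$. For each node, define $\varphi_v>0$ by
$$\sum_{i\in v}[\varphi_v-s_i]_+^2=\rho^2.$$
Let $t$ be the maximum over $v$ of $\#\{i\in v:s_i\le\varphi_v\}$.

Every internal node $v$ has a child $u$ that carries at most half of the sum above. The triangle inequality gives $\rho\le\rho/\sqrt2+\sqrt t\,(\varphi_u-\varphi_v)$, so $\varphi_u\ge\varphi_v+\rho/(4\sqrt t)$. Following such children from the root, we reach a leaf with $\varphi\ge h\rho/(4\sqrt t)$.

If $\varphi<1$ at this leaf, then $t\ge h^2\rho^2/16$. Otherwise all of its indices are counted, and $t\ge\lfloor K/2^h\rfloor\ge\lfloor2^h\rho^2\rfloor\ge h^2\rho^2/16$.

Take a node $v$ attaining $t$, let $\varphi=\min(\varphi_v,1)$, and set
$$y=\eta\Big(\varphi\sqrt{h+1}\;e_v-\sum_{i\in v}[\varphi-s_i]_+\,e_i\Big).$$
Since $h+1\le\rho^2$, we have $\|y\|\le\sqrt2\eta\rho$. The value $b_i^\top Y(y)b_i$ equals $1+\eta\min(\varphi,s_i)$ for $i\in v$, and 1 otherwise. So it never exceeds $\theta_i$, and the set $S$ of indices where it equals $\theta_i$ has size at least $t$. If all $\theta_i=1$, we take $y=0$ instead, and $S$ contains all $K$ indices.

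**The triplets.** For $j\in S$, let $y^{(j)}=y+e_j-|S|^{-1}\sum_{k\in S}e_k$. The matrix $2\beta Y(y^{(j)})$ has at most one positive and one negative eigenvalue. Its operator norm is at most $7\beta+4\beta\eta\rho\le R^2$. Write it as $q_jq_j^\top-p_jp_j^\top$ with $\|p_j\|,\|q_j\|\le R$, and use the triplets $(0,p_j,q_j)$.

The loss of triplet $j$ is
$$\big[1-2\beta\big(\langle Y(y),M(w)\rangle+w_j-\bar w\big)\big]_+,$$
where $\bar w$ is the mean of $w$ over $S$. By Jensen's inequality and $\langle Y(y),M(w)\rangle\le\theta^\top w$, the objective (2) is at least
$$[1-2\beta\,\theta^\top w]_++\beta\,\theta^\top w\ge\tfrac12.$$
The objective equals $1/2$ exactly when $\theta^\top w=1/(2\beta)$ and all losses vanish. This happens exactly when $w$ is supported on $S$, constant on $S$, and scaled so that $\theta^\top w=1/(2\beta)$. So the solution is unique and has support $S$. $\square$

### B.2 Proof of Theorem 6

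We give two constructions, and the better of the two proves the theorem. In each, we split the coordinates into $\lfloor D/d\rfloor$ blocks of size $d$, and every basis vector lies within one block. Any leftover coordinates receive the coordinate vectors and the identity metric.

**The term $D/\varepsilon^2$.** This is a standard bound for a single metric (compare Batson et al., 2012). Let $d=\min(D,\lfloor\varepsilon^{-2}\rfloor)$. In each block, take the vectors $e_j$ and $(e_j+e_k)/\sqrt2$, and the constant tensor
$$M=I+\frac{\mathbf1\mathbf1^\top}d=\frac1d\sum_{j<k}(e_j+e_k)(e_j+e_k)^\top+\frac2dI.$$
If $M'\approx_\varepsilon M$, then $\|M'-M\|_{\rm op}\le4\varepsilon$. The off-diagonal entries of $M'$ therefore sum to at least $d-1-8\varepsilon d\ge d/4$. Their Euclidean norm is at most $1+4\varepsilon\sqrt d\le5$. By Cauchy–Schwarz, at least $d^2/400$ of them are nonzero, and each basis element creates at most two. Summing over the blocks gives the lower bound $c\min(D/\varepsilon^2,D^2)$.

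**The term $m$.** We first show that $\mathbb R^d$ contains $Cd^3e^{16\varepsilon^2d}$ vectors that can represent every $M$ with $\|M-I\|_{\rm op}\le4\varepsilon$.

The sets $\{b:b^\top Ab>0\}$ have VC dimension at most $d^2$. Take a net for them under the standard Gaussian measure $\gamma$, with $p=e^{-16\varepsilon^2d}/3600$, and normalize its points. It has the claimed size. Suppose that some $M$ as above is not representable. By separation, there is a symmetric $A$ with $\langle A,M\rangle>0$ and $b_i^\top Ab_i\le0$ for every point of the net.

For $b\sim\mathcal N(0,M)$, the centered quadratic form $Z=b^\top Ab-\langle A,M\rangle$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By Cauchy–Schwarz and Hölder,
$$\Pr(Z>0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{60}.$$
The density of $\mathcal N(0,M)$ with respect to $\gamma$ has second moment $\det(I-(M-I)^2)^{-1/2}\le e^{16\varepsilon^2d}$. Cauchy–Schwarz now gives $\gamma\{b:b^\top Ab>0\}\ge p$, which contradicts the choice of the net.

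Use these vectors in each block, with
$$d=\min\big(D,\ \lfloor\log(K/D)/(64\varepsilon^2)\rfloor\big).$$
The basis has at most $CDd^2(K/D)^{1/4}$ elements, which is at most $K$ under our assumption on $K$. Let $V$ be a space of block diagonal symmetric matrices of dimension
$$m'=\min\big(m,\ \lfloor D/d\rfloor\,d(d+1)/2\big)\ge\min(m,Dd/4).$$
Identify $V$ with a subspace of $\mathbb R^m$. Set $\mathcal X=\{H\in V:\|H\|_{\rm op}=4\varepsilon\}$ and $\mathcal T(H)=I+H$, which lies in $\mathcal C$.

Suppose that continuous approximating weights $w$ have at most $s$ nonzero entries everywhere, with $2s<m'$. Let $\Gamma$ be a Vandermonde matrix with $2s$ rows, so that any $2s$ of its columns are linearly independent. By the Borsuk–Ulam theorem, $\Gamma w(H)=\Gamma w(-H)$ for some $H\in\mathcal X$. The vector $w(H)-w(-H)$ has at most $2s$ nonzero entries, so it vanishes. It follows that $I+H\approx_{2\varepsilon}I-H$.

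This is impossible, because $H$ has an eigenvalue $\pm4\varepsilon$ and $(1+4\varepsilon)/(1-4\varepsilon)>e^{2\varepsilon}$. Hence
$$s\ge\frac{m'}2\ge c\min\Big\{m,\ \frac{D\log(K/D)}{\varepsilon^2},\ D^2\Big\}.\qquad\square$$
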